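# Testing First-Order Stochastic Dominance Efficiency with $N$ Assets and $T$ Equally Likely States: $2(N-1)\lceil\log_2T\rceil$ Binary Variables Suffice

Claude

*Autonomous unpublished manuscript*

The exact test of first-order stochastic dominance (FSD) efficiency due to Kuosmanen (2004) uses $T^2$ binary variables for $T$ equally likely states. We show that, with $N$ assets, the same statistic can be computed with at most $2(N-1)\lceil\log_2T\rceil$ binary variables and $O(NT+T\log T)$ continuous variables and linear constraints, apart from portfolio restrictions. The formulation involves two large data-dependent constants. Among all mixed integer convex descriptions of the weakly dominating portfolios, its worst-case number of integer variables is optimal up to a factor $1+o(1)$ when $N=T^{o(1)}$, and up to a constant factor whenever $2\le N\le T$. For long-only portfolios and fixed $N\ge2$, efficiency can be decided in $O(T^{2N-2}\log T)$ arithmetic operations, and we prove that this exponent cannot be lowered unless the strong exponential time hypothesis fails. When $N$ is part of the input, the problem is coNP-complete.

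*Key words:* stochastic dominance; portfolio efficiency; diversification; mixed integer programming; computational complexity

## 1. Introduction

First-order stochastic dominance (FSD) assumes only that investors prefer more to less. A portfolio that fails this criterion can therefore be rejected without any knowledge of risk attitudes. Comparing two given portfolios is easy. The difficulty is to compare one portfolio with every diversified alternative, because the dominating alternatives do not form a convex set.

Kuosmanen (2004) gave an exact solution for $T$ equally likely states. His Theorem 2 describes the FSD dominating set by means of a permutation matrix, and his Theorem 4 turns this description into a necessary and sufficient efficiency test. The test is a mixed integer linear program (MILP) with $T^2$ binary variables. By contrast, second-order (SSD) efficiency can be tested by linear programming (LP); see Post (2003), Kuosmanen (2004), and the survey by Lizyayev (2012).

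Later research has strengthened the FSD formulation and extended it to unequal probabilities (Noyan et al. 2006, Noyan and Ruszczyński 2008, Luedtke 2008). These models retain a binary variable for each pair of a state and a benchmark outcome. A standard logarithmic encoding (Vielma and Nemhauser 2011) lowers the count to $T\lceil\log_2T\rceil$, but keeps $T^2$ continuous variables. Kopa and Post (2009) test the different property of FSD optimality. For the related problem with a single value-at-risk constraint, Benati and Rizzi (2007) prove NP-hardness in general and polynomial solvability for a fixed number of assets.

This paper asks how large an exact FSD test has to be. It makes three contributions.

1. We describe the weakly dominating portfolios of $N$ assets with at most $2(N-1)\lceil\log_2T\rceil$ binary variables. The whole system is within a logarithmic factor of the size of the data matrix, and its LP relaxation is at least as tight as Kuosmanen's. It uses two large constants that depend on the data.
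2. We prove, without complexity assumptions, that this number of integer variables is asymptotically optimal in the worst case when $N=T^{o(1)}$. This includes the factor 2.
3. For long-only portfolios and each fixed $N\ge2$, we prove that $2N-2$ is the best possible exponent of $T$ in the running time of an exact test, assuming the strong exponential time hypothesis.

Two general devices also give few binary variables, at a high cost in size. One can list all attainable rankings of the states, of which there may be $T^{\Omega(N)}$. For rational data, one can instead simulate a verification algorithm by linear inequalities (see Yannakakis 1991), so that the size depends on the running time of that algorithm and on the number of digits in the data. To our knowledge, the nearly linear formulation and the two matching lower bounds are new.

We draw on three groups of earlier ideas. First, the formulation uses the compact description of the permutahedron by Goemans (2015) and Kaibel and Pashkovich (2011), logarithmic encoding, and the linearization of products of Glover (1975). It certifies optimality through LP duality, as is common in bilevel programming. Second, the bound on integer variables uses the midpoint argument of Lubin et al. (2022) and the progression-free sets of Behrend (1946). Third, the bound on running time encodes truth assignments by residues modulo primes. This device goes back to Stockmeyer and Meyer (1973), and Chen (2020) uses a related one for fine-grained lower bounds.

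Section 2 fixes notation. Section 3 characterizes the dominating portfolios, and §4 derives the tests. Section 5 compares problem sizes and states the lower bounds. Section 6 concludes. Proofs are collected in Appendix 1 and numerical examples in Appendix 2.

## 2. Preliminaries

There are $N\ge2$ assets and $T\ge2$ equally likely states. The return matrix $Y\in\mathbb R^{T\times N}$ has rows $a_1',\dots,a_T'$. A portfolio is a vector $\lambda\in\mathbb R^N$ with $\mathbf 1'\lambda=1$, and its return profile is $Y\lambda$. The feasible portfolios form a compact set $\Lambda$, and $\Lambda_+$ denotes the set of all long-only portfolios. The evaluated profile is $y_0=Y\lambda^0$ with $\lambda^0\in\Lambda$. A profile that is not marketed can be appended as one more asset.

For vectors $y,x$ of equal length, write $y\succeq x$ if $y\ge Px$ for some permutation matrix $P$. Let $B(y;r)$ be the number of entries of $y$ that are strictly below $r$. We use the following standard facts.

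**Lemma 1.** *The following are equivalent:*

*(i) $y\succeq x$;*

*(ii) $B(y;r)\le B(x;r)$ for every real $r$;*

*(iii) $B(y;r)\le B(x;r)$ for every entry $r$ of $x$;*

*(iv) for each $k$, the $k$th smallest entry of $y$ is at least the $k$th smallest entry of $x$.*

*Moreover, suppose that the coordinates are split into blocks, that the entries of $y$ and $x$ in each block lie in an interval, and that these intervals are disjoint. Then $y\succeq x$ if and only if this relation holds in every block.*

Proof. See Appendix 1.

**Definition 1.** The set of *weakly dominating portfolios* is
$$F=\{\lambda\in\mathbb R^N\mid \mathbf 1'\lambda=1,\ Y\lambda\succeq y_0\}.$$
Profile $y_0$ is *FSD efficient* if $Y\lambda$ is a permutation of $y_0$ for every $\lambda\in F\cap\Lambda$.

Kuosmanen's statistic is
$$\theta_1(y_0)=\max\{\mathbf 1'(Y\lambda-y_0)/T\mid\lambda\in F\cap\Lambda\},\tag{1}$$
where he expresses $F$ through the $T^2$ binary entries of $P$. A vector $y\succeq y_0$ is a permutation of $y_0$ exactly when the two have the same mean. Hence $y_0$ is efficient if and only if $\theta_1(y_0)=0$.

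Let $\bar y$ be the mean of $y_0$, and put $\hat y=y_0-\bar y\mathbf 1$. Let $K$ be the convex hull of the permutations of $\hat y$, and let $h(r)=\max_{z\in K}r'z$.

We need one published result about $K$. The convex hull of the permutations of a vector in $\mathbb R^T$ is the projection of a linear system with $O(T\log T)$ variables, constraints, and nonzero coefficients (Goemans 2015; Kaibel and Pashkovich 2011, Theorem 4). That system is built from the sorting network of Ajtai et al. (1983). By LP duality, the condition $h(r)\le s$ on variables $(r,s)$ then has a linear description of the same order of size.

## 3. Dominating Portfolios

A portfolio belongs to $F$ when $Y\lambda\ge z+\bar y\mathbf 1$ for some permutation $z$ of $\hat y$. Allowing every $z\in K$ gives weak SSD instead. Our first step is to single out the permutations within $K$ by one inequality. Fix $\gamma>0$ such that $\gamma(\max_ty_{0t}-\min_ty_{0t})\le1$.

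**Lemma 2.** *Let $z\in K$ and $v\in\mathbb R^T$. If*
$$h(v-\gamma z)+\gamma\|\hat y\|^2\le v'z,\tag{2}$$
*where the norm is Euclidean, then $z$ is a permutation of $\hat y$. Conversely, (2) holds if the entries of $v$ differ pairwise by at least one and $z$ is the permutation of $\hat y$ that is ordered like $v$.*

Proof. See Appendix 1.

The only nonconvex term in (2) is the product $v'z$. We take $v$ to be essentially the return profile $w=Y\mu$ of an auxiliary position $\mu$, whose sole purpose is to rank the states. Because $\mu$ has only $N$ coordinates, a few equations of the form $w_t-w_s=1$ are enough to fix the ranking. Once these equations have been chosen, $w'z$ can be evaluated linearly. Binary variables are needed only to choose them.

Let $\rho=(1,2,\dots,T)'$ and
$$d=\dim\operatorname{span}\big(\{\mathbf 1\}\cup\{a_t-a_s\mid 1\le t,s\le T\}\big)-1.$$
Thus $d\le\min\{N,T\}-1$. For a constant $H>0$, consider the system
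$$\mathbf 1'\lambda=1,\qquad Y\lambda\ge z+\bar y\mathbf 1,\qquad z\in K,\tag{3a}$$
$$w=Y\mu,\qquad \mathbf 1'\mu=H,\tag{3b}$$
$$(e_i^+-e_i^-)'w=1\qquad(i=1,\dots,d),\tag{3c}$$
$$Y'\Big(z-\sum_{i=1}^d\xi_i(e_i^+-e_i^-)\Big)=\xi_0\mathbf 1,\tag{3d}$$
$$h(Tw+\rho-\gamma z)+\gamma\|\hat y\|^2\le T\Big(H\xi_0+\sum_{i=1}^d\xi_i\Big)+\rho'z.\tag{3e}$$
Here $\lambda,\mu,z,w,\xi$ are continuous, and each $e_i^\pm$ ranges over the $T$ coordinate unit vectors.

To make (3) a MILP, assign distinct codes $c(t)\in\{0,1\}^{\lceil\log_2T\rceil}$ to the states. Treat each $e_i^\pm$ as continuous, subject to
$$e_i^\pm\ge0,\qquad\mathbf 1'e_i^\pm=1,\qquad\sum_te^\pm_{it}\,c(t)=b_i^\pm\in\{0,1\}^{\lceil\log_2T\rceil}.\tag{4a}$$
With a constant $M>0$ and new variables $\alpha_i$, replace (3c) by
$$|w_t-\alpha_i-1|\le M(1-e^+_{it}),\qquad|w_t-\alpha_i|\le M(1-e^-_{it})\qquad\text{for all }i,t.\tag{4b}$$
Finally, replace each product $\xi_ie_i^\pm$ in (3d) by a vector $\omega_i^\pm$ with
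$$-Me_i^\pm\le\omega_i^\pm\le Me_i^\pm,\qquad\mathbf 1'\omega_i^\pm=\xi_i.\tag{4c}$$
We call the result system (3)–(4). Its only integer variables are the entries of the vectors $b_i^\pm$.

**Theorem 1.** *Let $Y$ and $y_0$ be arbitrary real data.*

*(a) For all $H,M>0$, every solution of (3)–(4) has $\lambda\in F$.*

*(b) There are $H,M>0$ for which every $\lambda\in F$ extends to a solution. If the data are integers of absolute value at most $U\ge1$, one may take $H=N\cdot N!\,(2U)^N$ and $M=2TU^2H^2$.*

*(c) The system has $2d\lceil\log_2T\rceil\le2(N-1)\lceil\log_2T\rceil$ binary variables. It can be written with $O(NT+T\log T)$ continuous variables and linear constraints, and $O(NT\log T)$ nonzero coefficients.*

Proof. See Appendix 1.

Ties in $y_0$, repeated states, redundant assets, and short sales are all allowed. Part (a) also shows that constants chosen too small can never produce a false dominating portfolio.

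## 4. Efficiency Tests and Measures

### 4.1. Exact FSD Test

With the constants of Theorem 1(b), define
$$\theta^*(y_0)=\max\{\mathbf 1'(Y\lambda-y_0)/T\mid\lambda\in\Lambda\text{ and (3)–(4) hold}\}.\tag{5}$$

**Theorem 2.** *We have $\theta^*(y_0)=\theta_1(y_0)$. In particular, $\theta^*(y_0)=0$ is necessary and sufficient for FSD efficiency. The bound obtained by dropping integrality in (5) is at least as tight as the bound obtained by dropping it in Kuosmanen's MILP.*

Proof. By Theorem 1, Problems (1) and (5) have the same feasible portfolios. Relaxing Kuosmanen's permutation matrix to a doubly stochastic matrix gives exactly (3a), by Birkhoff's theorem. The relaxation of (5) retains (3a). □

Because Theorem 1 describes all of $F$, the objective in (5) can be replaced by any other measure of performance, and portfolio restrictions can be added directly.

### 4.2. Special Case: Few Assets

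For fixed $N$, the statistic can be found without a MILP solver. The method is a routine sweep of a hyperplane arrangement (see Edelsbrunner 1987). We record it because §5 gives a matching conditional lower bound.

**Theorem 3.** *Fix $N\ge2$, and let $\Lambda$ be a polytope given by the budget equation and $O(T)$ inequalities. Then $\theta_1(y_0)$ and a portfolio attaining it can be computed with $O(T^{2N-2}\log T)$ arithmetic operations and comparisons.*

Proof. See Appendix 1.

## 5. Computational Aspects

Table 1 compares the formulations at several of the dimensions considered by Kuosmanen (2004, Table 2). Problem (5) has fewer binary variables than the logarithmic encoding of the permutation matrix whenever $2(N-1)<T$. Doubling the sample adds only $2(N-1)$ to the bound in the last column.

**Table 1. Number of Binary Variables in Exact FSD Tests**

| $T$ | $N$ | Permutation matrix | Logarithmic encoding | Problem (5), at most |
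|---:|---:|---:|---:|---:|
| 100 | 10 | 10,000 | 700 | 126 |
| 500 | 10 | 250,000 | 4,500 | 162 |
| 2,000 | 10 | 4,000,000 | 22,000 | 198 |
| 135 | 5 | 18,225 | 1,080 | 64 |
| 460 | 26 | 211,600 | 4,140 | 450 |

Problem (5) names two states for each free portfolio weight. To see why this much information can be needed, we show that $O(m)$ states can confine one weight to about $m^2$ isolated values.

**Lemma 3.** *Let $p\ge2$ and $q\ge1$ be integers, and let $E\subseteq\{0,\dots,p-1\}$. Let $g(L)\in\mathbb R^{2q+p}$ have the entries*
$$L-1-ip\quad(0\le i<q),\qquad\frac{jp-L}{p-1}\quad(0\le j<q+p).$$
*There is an integer vector $x$ with entries in $[-pq,p]$ such that, for real $L\in[0,pq]$,*
$$g(L)\succeq x\iff L\notin(k,k+1)+p\mathbb Z\ \text{ for every }k\in E.$$

Proof. See Appendix 1.

Thus FSD can impose integrality and congruence conditions on portfolio weights. The next lemma combines such conditions in a single market, in which the evaluated profile is itself one of the assets.

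**Lemma 4.** *Let $D\ge1$ and $m\ge2$ be integers. For $j=1,\dots,J$, let $\ell_j$ be a linear form on $\mathbb R^D$ whose coefficients are nonnegative integers with sum $S_j\ge1$. Let $Q_j\ge2$ be an integer and $A_j\subseteq\{0,\dots,Q_j-1\}$. Put*
$$\mathcal U=\big\{u\in\{0,1,\dots,m^2\}^D\ \big|\ (\ell_j(u)\bmod Q_j)\in A_j\text{ for all }j\big\}.$$
*There exist a market with $N=D+1$ assets and*
$$T\le8Dm+2\sum_j(5S_jm+Q_j)\tag{6}$$
*states, a single-asset portfolio $\lambda^0$, and an injective affine map $\varphi$ such that, for $y_0=Y\lambda^0$,*
$$F\cap\Lambda_+=\{\lambda^0\}\cup\varphi(\mathcal U),\qquad\lambda^0\notin\varphi([0,m^2]^D).$$
*Every portfolio in $\varphi(\mathcal U)$ has a higher mean return than $y_0$. The returns are integers of absolute value at most $T^C$, for an absolute constant $C$.*

Proof. See Appendix 1.

A *mixed integer convex description* of $F$ is a convex set in a higher-dimensional space whose points with integer values in designated coordinates project onto $F$. We place no limit on its size or on the range of the integer variables. Let $I(N,T)$ be the least number of integer variables that suffices for every market with $N$ assets and $T$ states and every marketed $y_0$.

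**Theorem 4.** *There is an absolute constant $C_1$ such that, for $2\le N\le T$,*
$$I(N,T)\ge\max\Big\{2(N-1)\Big[\log_2\tfrac TN-C_1\sqrt{\log_2\tfrac{2T}N}\Big],\ \log_2N!\Big\}.$$
*Consequently, $I(N,T)=\Theta(N\log T)$ throughout this range. If $T\to\infty$ and $\log N/\log T\to0$, then*
$$I(N,T)=(2+o(1))(N-1)\log_2T.$$

Proof. See Appendix 1.

A test might decide efficiency without describing $F$, so we also bound the running time of arbitrary algorithms. The *strong exponential time hypothesis* (SETH; see Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $\kappa$ such that satisfiability of formulas with $n$ variables and at most $\kappa$ literals per clause cannot be decided in time $O(2^{(1-\delta)n})$.

**Theorem 5.** *Consider testing FSD efficiency with $\Lambda=\Lambda_+$, where $y_0$ is one of the assets and the returns are integers of absolute value at most $T^C$, with $C$ as in Lemma 4.*

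*(a) Under SETH, for no fixed $N\ge2$ and $\varepsilon>0$ can this be done in time $O(T^{2N-2-\varepsilon})$.*

*(b) If $N$ is part of the input, the problem is coNP-complete.*

Proof. See Appendix 1.

In particular, under SETH, even two assets require essentially quadratic time, although two given portfolios can be compared by sorting. Each further asset raises the optimal exponent by exactly two.

## 6. Concluding Remarks

For equally likely states, the $T^2$ binary variables of the exact FSD test can be replaced by the binary addresses of at most $N-1$ pairs of states. When $N=T^{o(1)}$, no description of the weakly dominating portfolios can use asymptotically fewer integer variables in the worst case. Under SETH, enumerating that many bits is also essentially the best one can do for a fixed number of assets.

These results concern size and worst-case complexity. We have not run numerical experiments, and we do not claim that Problem (5) is solved faster by present software. The constants in Theorem 1(b) are far too large for floating-point arithmetic in realistic applications, so sharper data-dependent values would be useful. The leading constant of $I(N,T)$ also remains open when $N$ grows like a fractional power of $T$.

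## Appendix 1. Proofs of Mathematical Theorems

**Proof of Lemma 1.** The implications (i) ⇒ (ii) ⇒ (iii) and (iv) ⇒ (i) are immediate. If $r$ is the $k$th smallest entry of $x$, then (iii) gives $B(y;r)\le k-1$, which proves (iv).

Dominance in every block clearly implies $y\succeq x$. Conversely, let $r$ be an entry of $x$ in a given block. Each other block contributes equally to $B(y;r)$ and $B(x;r)$. Hence (ii) for the whole vectors implies (iii) for the given block. □

**Proof of Lemma 2.** Since $z\in K$, we have $h(v-\gamma z)\ge v'z-\gamma\|z\|^2$. Thus (2) implies $\|z\|\ge\|\hat y\|$. Now $z$ is a convex combination of permutations of $\hat y$, all of norm $\|\hat y\|$. Strict convexity of the squared norm forces $z$ to equal one of them.

For the converse, list the states in increasing order of $v$. Successive entries of $v$ increase by at least one, and those of $\gamma z$ by at most one. Hence $v-\gamma z$ and $z$ are both nondecreasing along the list. The rearrangement inequality gives
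$$h(v-\gamma z)=(v-\gamma z)'z=v'z-\gamma\|\hat y\|^2.\qquad\square$$

**Proof of Theorem 1.** *Part (a).* The codes $c(t)$ are distinct vertices of the unit cube, and $b_i^\pm$ is also a vertex. Therefore (4a) forces each $e_i^\pm$ to be a unit vector. Then (4b) implies (3c), and (4c) implies $\omega_i^\pm=\xi_ie_i^\pm$. So (3) holds.

Multiplying (3d) by $\mu'$ and using (3b) and (3c), we obtain
$$w'z=H\xi_0+\sum_{i=1}^d\xi_i.\tag{7}$$
Thus (3e) is inequality (2) with $v=Tw+\rho$. By Lemma 2, $z$ is a permutation of $\hat y$, and (3a) gives $\lambda\in F$.

*Part (b).* Let $\lambda\in F$. We proceed in four steps.

*Step 1: Ranking the states.* A nonzero linear form cannot vanish on an open subset of the budget hyperplane. We can therefore choose a portfolio $\tilde\lambda$ near $\lambda$ that preserves all strict inequalities among the numbers $a_t'\lambda$ and satisfies $a_t'\tilde\lambda\ne a_s'\tilde\lambda$ whenever $a_t\ne a_s$. Put
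$$\mathcal O=\{(t,s)\mid a_t'\tilde\lambda>a_s'\tilde\lambda\}.$$
List the states by increasing $a_t'\tilde\lambda$, and list states with identical rows by increasing index. Then $Y\lambda$ is nondecreasing along the list. Let $z$ be the permutation of $\hat y$ that is nondecreasing along it. Lemma 1(iv) gives (3a). Note that $z$ depends only on $\mathcal O$.

*Step 2: Choosing the pairs.* Consider the polyhedron
$$Z=\{\mu\mid\mathbf 1'\mu=H,\ (a_t-a_s)'\mu\ge1\text{ for all }(t,s)\in\mathcal O\}.$$
It contains $H\tilde\lambda$ for all large $H$. There are finitely many possible sets $\mathcal O$, so one value of $H$ makes all these polyhedra nonempty.

The constraint normals of $Z$ include $\mathbf 1$ and, up to sign, every nonzero difference $a_t-a_s$. They span a space of dimension $d+1$. A minimal face of a polyhedron is an affine space, and the normals of the constraints tight on it span the same space as all the normals. Hence there are pairs $(t_i,s_i)\in\mathcal O$, $i=1,\dots,d$, such that $\mathbf 1$ and the vectors $a_{t_i}-a_{s_i}$ form a basis of this space and every solution of
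$$\mathbf 1'\mu=H,\qquad(a_{t_i}-a_{s_i})'\mu=1\quad(i=1,\dots,d)\tag{8}$$
lies in $Z$. Take such a solution and put $w=Y\mu$. Let $e_i^+$ and $e_i^-$ be the unit vectors of $t_i$ and $s_i$. Then (3b) and (3c) hold.

*Step 3: The remaining constraints.* Since $\mathbf 1'z=0$, we have $Y'z=\sum_tz_t(a_t-a_1)$. Expanding this vector in the chosen basis gives
$$Y'z=\xi_0\mathbf 1+\sum_i\xi_i(a_{t_i}-a_{s_i}),\tag{9}$$
which is (3d). Thus (7) holds.

Put $v=Tw+\rho$, and let $t$ come after $s$ in the list. If $a_t\ne a_s$, then $w_t-w_s\ge1$, so $v_t-v_s\ge T-(T-1)=1$. If $a_t=a_s$, then $v_t-v_s=t-s\ge1$. Lemma 2 and (7) now give (3e).

Set $\alpha_i=w_{s_i}$ and $\omega_i^\pm=\xi_ie_i^\pm$. Then (4) holds as soon as $M$ bounds all $|w_t-w_s|$ and all $|\xi_i|$. We may fix one choice of pairs and of $\mu$ for each $\mathcal O$, so a single finite $M$ suffices.

*Step 4: Explicit constants.* Suppose that the data are integers bounded by $U$, and put $\Delta=N!\,(2U)^N$. Consider a consistent system of equations of rank at most $N$, with integer coefficients bounded by $2U$ and right-hand side $r$. By Cramer's rule, it has a solution with entries bounded by $\Delta\|r\|_\infty$.

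Apply this to a minimal face of the nonempty polyhedron
$$\{\mu\mid\mathbf 1'\mu\ge1,\ (a_t-a_s)'\mu\ge1\text{ for all }(t,s)\in\mathcal O\}.$$
We obtain a point with $1\le\mathbf 1'\mu\le N\Delta$. Scaling it up shows that $Z$ is nonempty for $H=N\Delta$.

Next, (8) has a solution with entries bounded by $\Delta H$. For this solution, $|w_t-w_s|\le2UN\Delta H=2UH^2$. Finally, $\|Y'z\|_\infty\le2TU^2$, so the unique solution of (9) has $|\xi_i|\le2TU^2\Delta$. Both bounds are at most $2TU^2H^2$.

*Part (c).* There are $2d$ vectors $b_i^\pm$, each of length $\lceil\log_2T\rceil$. Constraints (4) have $O(dT)$ rows and columns and $O(dT\log T)$ nonzeros. Introduce a vector of variables for the parenthesis in (3d). The matrix $Y$ then occurs three times and contributes $O(NT)$ nonzeros. The conditions involving $K$ and $h$ contribute $O(T\log T)$ to each count, by §2. □

**Proof of Theorem 3.** Consider the $O(T^2)$ equations consisting of $a_t'\lambda=y_{0k}$ for all $t,k$, together with the equality versions of the constraints of $\Lambda$. The set $F\cap\Lambda$ is the union of the polytopes $\{\lambda\in\Lambda\mid Y\lambda\ge Py_0\}$. The maximum in (1) is therefore attained at a vertex of one of them.

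Such a vertex is the unique solution of the budget equation and $N-1$ of our equations. It lies on the line defined by the budget equation and $N-2$ of them, at the point where the last one crosses that line. There are $O(T^{2N-4})$ such lines.

On each line, compute and sort the $O(T^2)$ crossing points. Visit these points and the open intervals between them in order, maintaining

- the counts $B(Y\lambda;y_{0k})$ for all $k$;
- the number of $k$ for which $B(Y\lambda;y_{0k})>B(y_0;y_{0k})$;
- the number of violated constraints of $\Lambda$.

Each inequality $a_t'\lambda<y_{0k}$ and each constraint of $\Lambda$ changes its truth value at most once along the line. Each change costs constant time. By Lemma 1(iii), a point is feasible exactly when the last two numbers are zero, and its objective value also costs constant time. Each line thus takes $O(T^2\log T)$ operations. □

**Proof of Lemma 3.** Fix $L\in[0,pq]$ and $k\in\{0,\dots,p-1\}$.

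An entry of the first kind is below $k$ when $i>(L-k-1)/p$. This threshold lies in $[-1,q)$, so there are $q-1-\lfloor(L-k-1)/p\rfloor$ such entries.

An entry of the second kind is below $k$ when $j<k+(L-k)/p$. This threshold lies in $[0,q+p]$, so there are $k+\lceil(L-k)/p\rceil$ such entries.

An open interval $(a,b)$ contains $\lceil b\rceil-\lfloor a\rfloor-1$ integers. Adding the two counts therefore gives
$$B(g(L);k)=q+k+\begin{cases}1&\text{if }L\in(k,k+1)+p\mathbb Z,\\0&\text{otherwise.}\end{cases}\tag{10}$$

For $0\le k<p$, put $n_k=q+k$ if $k\in E$ and $n_k=q+k+1$ otherwise. Put $n_p=2q+p$. This sequence is nondecreasing. Let $x$ have $n_0$ entries equal to $-pq$ and, for each $k=0,\dots,p-1$, exactly $n_{k+1}-n_k$ entries equal to $k$. Then $B(x;k)=n_k$.

No entry of $g(L)$ is below $-pq$. By Lemma 1, $g(L)\succeq x$ is thus equivalent to $B(g(L);k)\le n_k$ for $k=0,\dots,p-1$. The claim follows from (10). □

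**Proof of Lemma 4.** Write $R=m^2$.

*Step 1: Encoding the conditions.* For each $i\le D$, apply Lemma 3 with $L=u_i$, $p=q=m$, and $E=\{0,\dots,m-1\}$. For $u\in[0,R]^D$, this block of $3m$ entries dominates its target exactly when $u_i$ is an integer.

For each $j\le J$, apply Lemma 3 with
$$L=\ell_j(u)+\tfrac12,\quad p=Q_j\lceil m/Q_j\rceil,\quad q=2S_jm,\quad E=\{k\mid 0\le k<p,\ (k\bmod Q_j)\notin A_j\}.$$
Here $0\le L\le pq$ on $[0,R]^D$, and the block has at most $5S_jm+Q_j$ entries. For integer $u$, it dominates its target exactly when $(\ell_j(u)\bmod Q_j)\in A_j$.

Multiply each block and its target by $2(p-1)$ to make all coefficients integers. Add an integer constant to each block and its target so that, for $u\in[0,R]^D$, different blocks occupy disjoint intervals. By Lemma 1, concatenation gives an affine map $f:\mathbb R^D\to\mathbb R^n$ and a vector $x$ with
$$\mathcal U=\{u\in[0,R]^D\mid f(u)\succeq x\},\qquad n\le3Dm+\sum_j(5S_jm+Q_j).\tag{11}$$
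The slope of each $f_t$ in the direction $\mathbf 1$ is a nonzero integer. Let $V\ge1$ be the least integer that bounds all $|x_t|$ and all $|f_t|$ on $[0,R]^D$.

*Step 2: Coordinates for the market.* Put $G=11V+DR$. Number the assets $0,\dots,D$, and use the coordinates $\zeta_i=2DG\lambda_i$ for $i=1,\dots,D$. Then $\Lambda_+$ becomes the simplex $\{\zeta\ge0\mid\mathbf 1'\zeta\le2DG\}$. Any affine function of $\zeta$ defines a state, whose asset returns are its values at the vertices of the simplex.

Let $\lambda^0$ correspond to $\zeta=0$, and let $\varphi(u)$ correspond to $\zeta=u+G\mathbf 1$. The box $[G,G+R]^D$ lies in the simplex and does not contain $0$.

*Step 3: The main block.* Put $\beta=f(-G\mathbf 1)$. By the slope property, $|\beta_t|\ge G-V>9V$. Introduce the $2n$ states
$$f_t(\zeta-G\mathbf 1),\qquad\tilde f_t(\zeta)=\beta_t+x_t-f_t(\zeta-G\mathbf 1)+3V\zeta_1/G.$$
At $\zeta=0$, their returns are $(\beta,x)$. At a point $\zeta=u+G\mathbf 1$ of the box, their returns are $(f(u),\tilde f)$. Since $1\le\zeta_1/G\le2$ there,
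$$\beta_t+V\le\tilde f_t\le\beta_t+8V.$$

If $f(u)\succeq x$, it follows that $(f(u),\tilde f)\succeq(\beta,x)$, with a strictly larger sum. Conversely, $\beta_t$ and $\tilde f_t$ are either both below $-V$ or both above $V$. Hence $B(\tilde f;r)=B(\beta;r)$ for every entry $r$ of $x$. By Lemma 1, $(f(u),\tilde f)\succeq(\beta,x)$ then implies $f(u)\succeq x$.

*Step 4: Excluding the other portfolios.* Let $0<a\le b$. The pair $(bL,\ a(b-L))$ equals $(0,ab)$ at $L=0$. Checking the two permutations shows that it weakly dominates $(0,ab)$ exactly when $L\in\{0\}\cup[a,b]$.

Introduce such a pair of states for each $L=\zeta_i$, with $[a,b]=[G,G+R]$. Introduce one more for $L=\mathbf 1'\zeta$, with $[a,b]=[DG,D(G+R)]$. Since $(D-1)(G+R)<DG$, all $D+1$ conditions hold exactly when $\zeta=0$ or $\zeta\in[G,G+R]^D$.

Shift these pairs by integer constants so that they and the main block occupy disjoint intervals over the whole simplex. Lemma 1, Step 3, and (11) now give the stated form of $F\cap\Lambda_+$ and the claim about means.

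There are $T=2n+2D+2$ states. This gives (6), because $2D+2\le2Dm$. All returns are integers. The numbers $D$, $J$, $m$ and the parameters $p,q$ of every block are at most $T$. Taking each shift as small as possible, we see that $V$, $G$, and all returns are bounded by a fixed power of $T$. □

**Proof of Theorem 4.** We first recall the midpoint argument of Lubin et al. (2022). Suppose that $F$ has a description with $r$ integer variables. Among any $2^r+1$ points of $F$, two have lifts whose integer coordinates agree modulo 2. The midpoint of these lifts is feasible, so the midpoint of the two points lies in $F$. Hence, if $F$ contains $k$ points none of whose pairwise midpoints is in $F$, then $r\ge\log_2k$.

*The first bound.* Put $D=N-1$. If $T<128D$, the bound is negative for $C_1\ge7$. Otherwise, put $m=\lfloor T/(32D)\rfloor\ge4$.

Behrend (1946) proved that, for an absolute constant $C_0$, the set $\{0,\dots,k-1\}$ has a subset of size at least $k2^{-C_0\sqrt{\log_2k}}$ with no nonconstant three-term arithmetic progression. Let $A$ be such a subset for $k=\lfloor m/2\rfloor$. Apply Lemma 4 to the $2D$ conditions
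$$(u_i\bmod m)\in A,\qquad(u_i\bmod(m-1))\in A.$$
By (6), this uses at most $32Dm\le T$ states. Add states in which every asset returns zero until there are exactly $T$. By Lemma 1(ii), this does not change $F$.

By the Chinese remainder theorem, $\mathcal U$ has $|A|^{2D}$ points with all coordinates below $m(m-1)$. Let $u,u'$ be two of them, and suppose that their midpoint $u''$ is in $\mathcal U$. For either modulus, the residues $a,a',a''\in A$ of $u_i,u_i',u_i''$ satisfy $a+a'\equiv2a''$. Both sides lie in $[0,m-2]$, so they are equal. The choice of $A$ then gives $a=a'$. This holds for both moduli and every $i$, so $u=u'$.

By Lemma 4, the images of these $|A|^{2D}$ points under $\varphi$ therefore have no pairwise midpoint in $F$. Since $T/(128N)\le k\le T/N$, we obtain
$$I(N,T)\ge2D\log_2|A|\ge2D\Big[\log_2\tfrac TN-7-C_0\sqrt{\log_2\tfrac TN}\Big].$$
Take $C_1=C_0+7$.

*The second bound.* Let the first $N$ rows of $Y$ form the identity matrix, and let the other rows be zero. Let $\lambda^0$ have distinct positive entries. Then $F$ consists of the $N!$ permutations of $\lambda^0$. They all have the same norm, so no pairwise midpoint is in $F$.

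*Consequences.* Theorem 1 gives $I(N,T)\le2(N-1)\lceil\log_2T\rceil$. Together with the first bound, this yields the asymptotic formula. If $N\ge\sqrt T$, then $\log_2N!\ge\frac N2\log_2N\ge\frac N4\log_2T$. If $N<\sqrt T$ and $T$ exceeds an absolute constant, the first bound is at least $\frac12(N-1)\log_2T$. The finitely many remaining cases are covered by $\log_2N!\ge1$. □

**Proof of Theorem 5.** Take a formula with $n$ variables and $J$ distinct nonempty clauses, each with at most $\kappa$ literals. For positive integers $D$ and $s$, divide the variables into $sD$ groups of at most $b=\lceil n/(sD)\rceil$ variables. Give the groups the first $sD$ primes that are at least $2^b$. Let $\pi_g$ be the prime of group $g$, and let $\pi$ be the largest of them. Assign $s$ groups to each of $D$ coordinates, and let $i(g)$ be the coordinate of group $g$.

Put $m=\lceil\pi^{s/2}\rceil$. A vector $u\in\{0,\dots,m^2\}^D$ defines a truth assignment: the variables of group $g$ take the values of the lowest binary digits of $u_{i(g)}\bmod\pi_g$. By the Chinese remainder theorem, every assignment arises in this way.

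Let $\Gamma_j$ be the set of groups that occur in clause $j$, and define
$$Q_j=\prod_{g\in\Gamma_j}\pi_g,\qquad\ell_j(u)=\sum_{g\in\Gamma_j}\frac{Q_j}{\pi_g}\,u_{i(g)}.$$
For $g\in\Gamma_j$, we have $\ell_j(u)\equiv(Q_j/\pi_g)u_{i(g)}\pmod{\pi_g}$, and $Q_j/\pi_g$ is invertible modulo $\pi_g$. Therefore $\ell_j(u)\bmod Q_j$ determines whether clause $j$ is satisfied. Let $A_j$ be the set of satisfying residues.

In the market of Lemma 4, $y_0$ is now efficient if and only if the formula is unsatisfiable. Since $Q_j\le\pi^\kappa$ and $S_j\le\kappa\pi^\kappa$, the number of states is at most
$$\bar T=O\big((D+J\kappa\pi^\kappa)\,\pi^{s/2}\big).\tag{12}$$
The primes, the sets $A_j$, and the explicit returns in the proof of Lemma 4 can all be listed in time $\bar T$ times a polynomial in $n$, $D$, and $\log\bar T$.

*Part (a).* Suppose that an algorithm runs in time $O(T^{2D-\varepsilon})$ for $D=N-1$. We may assume that $\varepsilon\le1$. Given $\kappa$, take $s=\lceil8\kappa D/\varepsilon\rceil$. Now $s$, $D$, and $\kappa$ are constants, $J$ is polynomial in $n$, and Bertrand's postulate gives $\pi=O(2^b)$. By (12),
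$$\bar T\le n^{O(1)}\,2^{\frac n{2D}\left(1+\frac{2\kappa}s\right)}.$$
Constructing the market and running the algorithm therefore decides satisfiability in time
$$n^{O(1)}\,2^{n\left(1-\frac\varepsilon{2D}\right)\left(1+\frac{2\kappa}s\right)}\le n^{O(1)}\,2^{n\left(1-\frac\varepsilon{4D}\right)}.$$
This is $O(2^{(1-\delta)n})$ with $\delta=\varepsilon/(5D)$. Since $\delta$ does not depend on $\kappa$, SETH fails.

*Part (b).* Take $\kappa=3$, $s=1$, and $D=n$. Then $b=1$ and $\pi$ is the $n$th prime, so the reduction is polynomial. This proves coNP-hardness. For membership, inefficiency is certified by a permutation matrix $P$ for which
$$\max\{\mathbf 1'(Y\lambda-y_0)\mid\lambda\in\Lambda_+,\ Y\lambda\ge Py_0\}>0.$$
This is an LP and can be checked in polynomial time. □

## Appendix 2. Two Numerical Examples

**Example 1: How inequality (2) separates FSD from SSD.** As in Example 2 of Kuosmanen (2004), let $y_0=(1,4)$, and let a second asset return $(3,2.5)$. Here $\bar y=2.5$, and $K$ consists of the vectors $z=(-\sigma,\sigma)$ with $|\sigma|\le1.5$. The second asset satisfies (3a) with $\sigma=0$, which reflects its SSD dominance.

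Take $\gamma=1/3$ and write $\delta=v_2-v_1$. Inequality (2) becomes
$$1.5\,|\delta-2\sigma/3|+1.5\le\delta\sigma.$$
This is impossible for $\sigma=0$. Its only solutions are $\sigma=1.5$ with $\delta\ge1$, and $\sigma=-1.5$ with $\delta\le-1$. They correspond to the profiles $(1,4)$ and $(4,1)$.

**Example 2: Integrality from dominance.** In Lemma 3, take $p=q=2$ and $E=\{0,1\}$. Then
$$g(L)=(L-1,\ L-3,\ -L,\ 2-L,\ 4-L,\ 6-L),\qquad x=(-4,-4,0,1,1,1).$$
For $L\in(0,1)\cup(2,3)$, three entries of $g(L)$ are negative, whereas $x$ allows two. For $L\in(1,2)\cup(3,4)$, four entries are below one, whereas $x$ allows three. Within $[0,4]$, dominance holds exactly at $L=0,1,2,3,4$.
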